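# The price of dependence in controlling the number of significant effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control of the number of significant effects asks for a $(1-\alpha)$-lower confidence bound for the number of false nulls with p-value below a threshold. For $m$ independent tests, plug-in rules use a safety margin of order $\sqrt m$, and their correction for dependence was left open. We show that no correction based only on the p-values can adapt to the dependence actually present. We construct models with independent blocks of $k$ tests in which the p-values are exactly independent and identically distributed, while the number of significant effects is overdispersed. As a result, any rule that is valid under dependence of range $k=o(m)$ falls short of that number by at least $(z_\alpha\tau-o(1))\sqrt{mk}$ on average, even when the tests follow an independent two-group model. The constant $\tau$ is explicit. It is positive if both groups are present and the individual power lies strictly between zero and one. The bound is attained when $k\to\infty$ and the non-null density vanishes fast enough at one. Under the same conditions the *expected* number of significant effects can be bounded with error $o(\sqrt{mk})$, which reverses the comparison known for independent tests. We also find the exact fraction of the tests that can be certified when the p-values are independent and identically distributed but the range is unlimited.

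*Key words:* Adaptation; Block dependence; Convex order; False discovery proportion; Sequential goodness-of-fit.

## 1 Introduction

Suppose that $m$ null hypotheses are tested and that $R$ of the p-values fall below a threshold $\gamma$. An unknown number $S$ of these belong to false nulls. De Uña-Álvarez (2023) calls $S$ the number of significant effects (NSE). He proposes to reject the hypotheses with the $N$ smallest p-values, where $N>S$ has probability at most $\alpha$. For independent tests he shows that the SGoF method of Carvajal-Rodríguez et al. (2009) has this property asymptotically, and he gains power by plugging in an estimate of the proportion of true nulls. He also finds that the actual number $S$ needs a smaller safety margin than its expectation. Corrections for dependent p-values are left for future work.

There is a natural candidate for such a correction. One would estimate the dependence from the p-values, as the beta-binomial SGoF method does (de Uña-Álvarez, 2012), and enlarge the variance of the plug-in rule accordingly. Nothing would then be lost asymptotically when the tests happen to be independent. We show that this cannot work. The variable $S$ is not observed, and the joint law of the p-values does not determine its variance.

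NSE control amounts to an upper confidence bound for the false discovery proportion at the threshold $\gamma$. Bounds of this kind were developed by Genovese and Wasserman (2004), Meinshausen and Rice (2006) and Goeman and Solari (2011). It is well known that dependence can inflate the variance of the number of false discoveries (Owen, 2005; Efron, 2007). Limit theorems under dependence are given by Farcomeni (2007), Delattre and Roquain (2016) and Kluger and Owen (2024). Nguyen and Fithian (2025) study the worst-case false discovery rate under a given dependency graph, and Hemerik and Goeman (2018) adapt to the dependence by permuting the raw data. We know of no earlier lower bound, at independent tests, for NSE rules that are valid under short-range dependence.

Our main result is the exact cost of allowing for dependence of range $k$. For $k=o(m)$, every valid rule loses at least $(z_\alpha\tau-o(1))\sqrt{mk}$ significant effects at an independent two-group model. This order is that of fully dependent blocks, although the data show no dependence at all. A plug-in rule attains the constant when $k\to\infty$ and the proportion of true nulls can be estimated accurately enough, in the sense of conditions (5) and (6) below. Under these conditions the expected number of significant effects is strictly easier to bound than the actual one.

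Section 2 contains the construction and the main results, including the case of unlimited range. Section 3 works out an example and Section 4 discusses the scope of the results. The proofs are in the Appendix.

## 2 Methods and results

### 2.1 NSE control under dependence

Fix $0<\gamma<1$ and $0<\alpha<1/2$. Let $\Phi$ be the standard normal cdf, $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. Put $H_i=0$ if the $i$th null is true and $H_i=1$ otherwise, and let
$$R=\sum_{i=1}^m I(p_i\le\gamma),\qquad S=\sum_{i=1}^m I(p_i\le\gamma,H_i=1),\qquad V=R-S.$$
A *rule* is a possibly randomized function $N$ of the p-values with values in $\{0,\dots,R\}$. All the laws that we consider satisfy the following condition.

**(U)** Given the whole configuration $H=(H_1,\dots,H_m)$, each $p_i$ with $H_i=0$ is uniform on $(0,1)$.

Let $\mathcal M_k$ be the class of laws satisfying (U) under which $(p_i,H_i)_{i\le a}$ is independent of $(p_i,H_i)_{i\ge a+k}$ for every $a$. We call $k$ the range. The class allows fixed or random configurations and unequal effects. It contains all such laws with independent consecutive blocks of size at most $k$.

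**Definition 1.** *A rule $N$ controls the NSE on a class $\mathcal C$ if $\limsup_{m\to\infty}\sup_{Q\in\mathcal C}Q(N>S)\le\alpha$.*

Rules are evaluated at a fixed independent two-group model $P$. Under $P$ the pairs $(p_i,H_i)$ are independent and identically distributed (iid), $P(H_i=0)=\pi_0$, and the non-null p-values have density $f^{(1)}$. Write
$$e=(1-\pi_0)f^{(1)},\qquad f=\pi_0+e,\qquad \beta=\int_0^\gamma f^{(1)}.$$
Thus $f$ is the density of the p-values and $\beta$ is the individual power. **Throughout, $0<\pi_0<1$ and $0<\beta<1$.**

The *shortfall* of a rule is $E_P(S-N)_+$. Taking the positive part ensures that a rule gets no credit for overshooting $S$.

For $\lambda\in[\gamma,1)$ and $\theta=1-\lambda$, the estimator of Storey (2002) and the resulting estimate of $S$ are
$$\hat\pi_0=\frac1{m\theta}\sum_{i=1}^m I(p_i>\lambda),\qquad \hat S=R-m\gamma\hat\pi_0 .$$
With $[x]=\max(\lfloor x\rfloor,0)$, the Storey-type rule of de Uña-Álvarez (2023) is
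$$N_S=\big[\hat S-z_\alpha\hat\sigma\sqrt m\,\big],\qquad \hat\sigma^2=\gamma\hat\pi_0(1+\gamma/\theta).\tag{1}$$

### 2.2 Dependence that the p-values do not show

For $0\le u\le1$ define
$$A_1(u)=\int_0^\gamma\min\{ue(x),(1-u)\pi_0\}\,dx,\qquad A_2(u)=\int_\gamma^1\min\{(1-u)e(x),u\pi_0\}\,dx,$$
and put
$$A=\min(A_1,A_2),\qquad \tau^2=\int_0^1A'(u)^2\,du.\tag{2}$$
The function $A$ is concave, vanishes at $0$ and $1$, and is positive in between. Hence $\tau>0$. One always has
$$\tau\le(1-\pi_0)\sqrt{\beta(1-\beta)},\tag{3}$$
with equality if $f^{(1)}$ is bounded and $\pi_0$ is close enough to one (Remark 1 in the Appendix).

The constant has the following meaning. Consider random functions $h$ on $[0,1]$ such that
$$0\le h\le f,\qquad \int_0^1h=\pi_0\ \text{ almost surely},\qquad Eh(x)=\pi_0\ \text{ for all }x.\tag{4}$$
Lemma 2 in the Appendix shows that the maximum of $\operatorname{Var}\int_0^\gamma h$ over such functions is $\tau^2$.

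Take a maximizer $h$ and define a law $Q_k$ in three steps.

1. Draw $p_1,\dots,p_m$ independently from $f$.
2. Split the indices into consecutive blocks of size $k$, the last one possibly shorter. Draw a copy of $h$ for each block, independently of each other and of the p-values.
3. Given these, set $H_i=0$ with probability $h(p_i)/f(p_i)$, independently over $i$, using the copy of $h$ for the block of $i$.

**Proposition 1.** *(a) The law $Q_k$ belongs to $\mathcal M_k$. The joint law of the p-values, the law of $H$, and the conditional law of each $p_i$ given $H$ are the same under $Q_k$ as under $P$.*

*(b) Let $k$ and $\lambda$ be fixed, and let $f^{(1)}$ vanish on $(\lambda,1]$. With $\sigma_S^2=\gamma\pi_0(1+\gamma/\theta)$,*
$$Q_k(N_S\le S)\to\Phi\left(\frac{z_\alpha\sigma_S}{\sqrt{\sigma_S^2+(k-1)\tau^2}}\right).$$
*The same holds if $\hat\sigma$ in (1) is replaced by any function of the p-values that converges to $\sigma_S$ in probability under $P$.*

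The limit is below $1-\alpha$ for every $k\ge2$, and it tends to $1/2$ as $k$ grows. No diagnostic applied to the p-values can reveal the problem. This does not contradict the proofs in de Uña-Álvarez (2023), which treat the pairs $(p_i,H_i)$ as iid. It shows that iid p-values alone are not enough.

### 2.3 A lower bound for all rules

**Proposition 2.** *Let $k=o(m)$, fixed or not. Every rule with $\limsup_m Q_k(N>S)\le\alpha$, and so every rule that controls the NSE on $\mathcal M_k$, satisfies*
$$\liminf_{m\to\infty}\frac{E_P(S-N)_+}{\sqrt{mk}}\ge z_\alpha\tau .$$
*In particular, if a rule controls the NSE on $\mathcal M_k$ for every fixed $k$, then $E_P(S-N)_+/\sqrt m\to\infty$.*

The bound holds at each $P$ separately. It applies even to rules that know $\pi_0$, $f^{(1)}$ and the positions of the blocks.

### 2.4 A plug-in rule that attains the bound

Since the variance of $\hat S-S$ cannot be estimated, we estimate an upper bound for it that is sharp when the p-values are iid. We let $\theta=1-\lambda$ depend on $m$ and assume that
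$$r=\min\{k\theta,\ m\theta^2/k\}\to\infty.\tag{5}$$
For fixed $\lambda$ this says that $k\to\infty$ and $k=o(m)$.

Put $w=\lceil(k/\theta)^{1/2}\rceil$. Split the indices into consecutive windows of lengths $w_j\in\{w,w+1\}$, which is possible for large $m$ because $w^2=o(m)$. Write $\langle y_j\rangle=\sum_j(w_j/m)y_j$ for an average over windows.

Cut each of $[0,\gamma]$ and $(\gamma,1]$ into $K=\lceil r^{1/4}\rceil$ equal cells, and let $\hat f$ be the histogram density of all the p-values. Let $\hat f_j$ and $\hat\pi_j$ be the histogram and Storey's estimator computed from window $j$. The variation between windows is measured by
$$\hat d=\big\langle\|\hat f_j-\hat f\|_1\big\rangle,\qquad \hat v=\big\langle(\hat\pi_j-\hat\pi_0)^2\big\rangle^{1/2}.$$
Let $\hat A$ and $\hat\tau$ be given by (2), with $\check\pi=\min(\hat\pi_0,1)$ in place of $\pi_0$ and $(\hat f-\check\pi)_+$ in place of $e$. The rule is
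$$N^*=\big[\hat S-z_\alpha\hat\rho\sqrt{mk}\,\big],\qquad \hat\rho=(\hat\tau^2+2\hat d+2\hat v)^{1/2}+\hat v+r^{-1/10}.$$

**Proposition 3.** *Under (5), the rule $N^*$ controls the NSE on $\mathcal M_k$. If in addition*
$$\frac1\theta\int_{1-\theta}^1f^{(1)}=o\big(\sqrt{k/m}\,\big),\tag{6}$$
*then $E_P(S-N^*)_+=(z_\alpha\tau+o(1))\sqrt{mk}$.*

Condition (6) makes the bias of Storey's estimator negligible. A choice of $\theta$ satisfying (5) and (6) exists in both of the following cases:

- $f^{(1)}$ vanishes near one, $k\to\infty$ and $k=o(m)$;
- $f^{(1)}(1-t)=O(t^a)$ for some $a>1$, and $m^{1/(2a+1)}\ll k\ll m$.

Run at any level $\alpha'<\alpha$, the rule has error probability at most $\alpha$ on $\mathcal M_k$ for all large $m$. Under (5) and (6), Propositions 2 and 3 therefore give
$$\inf\Big\{E_P(S-N)_+:\ \sup_{Q\in\mathcal M_k}Q(N>S)\le\alpha\Big\}=(z_\alpha\tau+o(1))\sqrt{mk}.\tag{7}$$

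### 2.5 The actual and the expected number

Remarks 3 and 4 of de Uña-Álvarez (2023) show that, for independent tests, plug-in bounds for $S$ need a smaller variance than those for its expectation. Once dependence is allowed, the comparison is reversed in order of magnitude.

**Proposition 4.** *For $m\ge4k$ there is a function $\tilde N$ of the p-values such that $Q(\tilde N>E_QS)\le\alpha$ for all $Q\in\mathcal M_k$. Under (5) and (6) it satisfies*
$$E_P|E_PS-\tilde N|=o(\sqrt{mk}).$$
*If $\lambda$ is fixed and $f^{(1)}$ vanishes on $(\lambda,1]$, this error is $O(\sqrt m+k)$.*

For instance, let $f^{(1)}$ vanish near one and let $k$ be of order $\sqrt m$. The expected number can then be bounded to within $O(m^{1/2})$, whereas the best shortfall for the actual number is of order $m^{3/4}$.

### 2.6 Unlimited range

Let $\mathcal I$ be the class of all laws satisfying (U) under which the p-values are iid. For an integrable $g\ge0$ put
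$$\nu(g)=\max_{0\le\pi\le\operatorname{ess\,inf}g}\ \min\left\{\int_0^\gamma\min\Big(g,\frac\pi\alpha\Big),\ \ \pi-\frac1\alpha\int_\gamma^1\big(\pi-(1-\alpha)g\big)_+\right\},\tag{8}$$
and let $s^*=\int_0^\gamma f-\nu(f)$.

**Proposition 5.** *If a rule controls the NSE on $\mathcal I$ and $P(N\ge ms)\to1$, then $s\le s^*$. There is a single rule that controls the NSE on $\mathcal I$ and satisfies $N/m\to s^*$ in probability under every $P$.*

When $\gamma\le\alpha$, the choice $\pi=(1-\alpha)\pi_0$ in (8) gives
$$s^*\le\int_0^\gamma\Big(f-\frac{1-\alpha}{\alpha}\pi_0\Big)_+\le P\left(\frac{\pi_0}{f(p_1)}<\frac{\alpha}{1-\alpha}\right).\tag{9}$$
The right side is the fraction of tests whose local false discovery rate is below $\alpha/(1-\alpha)$. For $\gamma=\alpha=0.05$, no positive fraction can be certified with probability tending to one if $f\le19\pi_0$. The power of NSE control against weak effects therefore rests on an assumption that cannot be checked from the p-values.

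## 3 Numerical illustration

Take $\gamma=\alpha=0.05$, $\lambda=1/2$ and $\pi_0=0.8$. Let $f^{(1)}$ equal $16$ on $[0,0.05]$, $4/9$ on $(0.05,0.5]$, and zero elsewhere. Then
$$\beta=0.8,\qquad \sigma_S^2=0.044,\qquad A(u)=\min\{0.16u,\ 0.04(1-u)\},\qquad \tau=0.08.$$

Here each block of $Q_k$ is of one of two types.

- With probability $0.8$, its effects are exactly the tests with $p_i\le0.05$.
- With probability $0.2$, each test with $0.05<p_i\le0.5$ is an effect with probability $1/2$, and there are no other effects.

In both types a test is an effect with probability $0.2$, and on average the null p-values are uniform. Table 1 evaluates the limit in Proposition 1.

**Table 1.** Limiting NSE coverage of rule (1) under $Q_k$. The nominal value is $0.95$.

| $k$ | 1 | 2 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|
| Coverage | 0.950 | 0.938 | 0.905 | 0.860 | 0.802 | 0.718 | 0.662 |

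The optimal shortfall (7) is asymptotically $0.132\sqrt{mk}$. The crude correction that multiplies the variance in (1) by $k$ has a margin of $0.345\sqrt{mk}$, about $2.6$ times as large.

Since $f\le4$, inequality (9) gives $s^*=0$. SGoF and rule (1) declare about $0.15m$ and $0.16m$ effects, so neither controls the NSE on $\mathcal I$.

## 4 Discussion

Plug-in rules for NSE control can be extended to dependent tests, but the range of the dependence has to be supplied from outside the p-values. The margin must then be paid even if the p-values look independent. This is consistent with methods such as SGoF, which use $\pi_0=1$ and already have a shortfall of order $m$. What cannot be done is to remove that bias, keep a margin of order $\sqrt m$ at independent tests, and remain valid for every fixed range.

The lower bounds concern rules that use only the p-values and are valid over nonparametric classes. They do not cover permutation methods that use the raw data, or rules that need only be valid in a Gaussian model. The rule $N^*$ serves to show that the constant is exact. Its correction terms vanish slowly, and we make no claim about its performance for moderate $m$.

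Condition (6) fails if $f^{(1)}$ is bounded away from zero, in which case $\pi_0$ is not identifiable (Genovese and Wasserman, 2004). One can then consider the identifiable version of $P$, in which the uniform part of $f^{(1)}$ is counted as null. For two-sided $z$-tests with a common effect size this version has $a=2$, so (7) holds for it when $m^{1/5}\ll k\ll m$. We have not determined the exact constant for fixed $k$, or at models whose p-values are visibly dependent.

## Appendix

For a bounded centred random variable $X$ let
$$L_X(u)=\sup\{E(X\phi):\ 0\le\phi\le1,\ E\phi=u\},\qquad 0\le u\le1.$$
This is the integral over $[0,u]$ of the decreasing quantile function of $X$. Hence $L_X$ is concave, it vanishes at $0$ and $1$, and $EX^2=\int(L_X')^2$. Also $L_{-X}(u)=L_X(1-u)$.

The inequality $L_X\le L_Y$ says that $X$ is below $Y$ in the convex order. By the theorem of Strassen (1965), it holds exactly when $X$ and $Y$ can be coupled so that $E(Y\mid X)=X$. See Shaked and Shanthikumar (2007, Section 3.A).

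The following ideas come from earlier work. Comonotone sums are extremal in the convex order (Dhaene et al., 2002), and this order admits infima (Müller and Scarsini, 2006). Aronow et al. (2014) replace an unidentified variance by its sharp upper bound in randomized experiments. Low (1997) shows, for nonparametric confidence intervals, how coverage over a large class forces a loss at a favourable point.

**Lemma 1.** *Let $L$ and $B$ be concave Lipschitz functions on $[0,1]$ that vanish at both ends. Suppose that $L\le B+\delta$ with $\delta\ge0$, and that $L'$ takes values in an interval of length $c$. Then $\int(L')^2\le\int(B')^2+2c\delta$.*

**Proof.** The positive measure $d(-L')$ has mass at most $c$. Two integrations by parts give
$$\int(L')^2=\int L\,d(-L')\le\int B\,d(-L')+c\delta=\int B'L'+c\delta .$$
Now use $2B'L'\le(B')^2+(L')^2$. ∎

**Lemma 2.** *Among the random functions satisfying (4), the largest variance of $X=\int_0^\gamma(h-\pi_0)$ is $\tau^2$, and it is attained.*

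**Proof.** If $0\le\phi\le1$ and $E\phi=u$, then
$$E\{(h(x)-\pi_0)\phi\}\le\min\{uf(x),\pi_0\}-u\pi_0=\min\{ue(x),(1-u)\pi_0\}.$$
Integration over $[0,\gamma]$ gives $E(X\phi)\le A_1(u)$. By (4) we also have $E(X\phi)=\int_\gamma^1E\{(h-\pi_0)(1-\phi)\}$, and this is at most $A_2(u)$. Thus $L_X\le A$, and Lemma 1 gives $EX^2\le\tau^2$.

For attainment, put $g_t(x)=f(x)I\{tf(x)<\pi_0\}$, so that $\int_0^ug_t(x)\,dt=\min\{uf(x),\pi_0\}$. The functions
$$Y_1(t)=\int_0^\gamma(g_t-\pi_0),\qquad Y_2(t)=\int_\gamma^1(g_t-\pi_0)$$
are nonincreasing. For a uniform variable $\xi$ it follows that $L_{Y_1(\xi)}(u)=A_1(u)$ and $L_{Y_2(\xi)}(u)=A_2(1-u)$.

Let $X$ have the law of $A'(\xi)$. Then $L_X=A$, so $L_X\le L_{Y_1(\xi)}$ and $L_{-X}\le L_{Y_2(\xi)}$. Apply Strassen's theorem twice and join the two couplings along $X$. This gives uniform variables $\xi_1,\xi_2$ with
$$E\{Y_1(\xi_1)\mid X\}=X,\qquad E\{Y_2(\xi_2)\mid X\}=-X.$$
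Using regular conditional laws, set $h(x)=E\{g_{\xi_1}(x)\mid X\}$ for $x\le\gamma$ and $h(x)=E\{g_{\xi_2}(x)\mid X\}$ for $x>\gamma$. Then (4) holds and $\int_0^\gamma(h-\pi_0)=X$, whose variance is $\tau^2$. ∎

**Remark 1.** We have $A(u)\le(1-\pi_0)\min\{u\beta,(1-u)(1-\beta)\}$, so Lemma 1 gives (3). Suppose that $(1-\beta)e\le\beta\pi_0$ on $[0,\gamma]$ and $\beta e\le(1-\beta)\pi_0$ on $(\gamma,1]$. The two functions of $u$ then agree at $u=1-\beta$, and so everywhere by concavity. In this case (3) is an equality.

**Proof of Proposition 1.** The blocks are independent, and the p-values are iid with density $f$. Given the copies of $h$, the pairs $(p_i,H_i)$ are independent and $H_i=0$ has probability $\int h=\pi_0$. Hence $H$ has the same law as under $P$ and is independent of those copies.

Given $H$ and the copies of $h$, the density of $p_i$ is $h/\pi_0$ if $H_i=0$ and $(f-h)/(1-\pi_0)$ if $H_i=1$. Averaging over $h$ gives $1$ and $f^{(1)}$. This proves (a).

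For (b), write $\hat S-S=\sum_i\zeta_i$ with
$$\zeta_i=I(p_i\le\gamma,H_i=0)-\frac\gamma\theta I(p_i>\lambda).$$
Then $E\zeta_i=0$, $\operatorname{Var}\zeta_i=\sigma_S^2$ and $E(\zeta_i\mid h)=X$. The sums over full blocks are therefore iid with variance $k\sigma_S^2+k(k-1)\tau^2$. By (a), $\hat\sigma\to\sigma_S$ in probability under $Q_k$ too. Rounding and truncation at zero are negligible because $S/m$ has a positive limit. The central limit theorem gives the result. ∎

**Proof of Proposition 2.** Write $\mathbf p=(p_1,\dots,p_m)$ and
$$\bar S=\sum_iI(p_i\le\gamma)\frac{e(p_i)}{f(p_i)}.$$
Under both $P$ and $Q_k$ we have $E(S\mid\mathbf p)=\bar S$. The variable $D=(\bar S-N)_+/\sqrt{mk}$ has the same law under both, and Jensen's inequality gives
$$E_P(S-N)_+\ge\sqrt{mk}\,ED.\tag{10}$$

Now work under $Q_k$. We have $\bar S-S=\sum_lB_l$, where $B_l$ is the sum over block $l$ of
$$I(p_i\le\gamma)\{I(H_i=0)-\pi_0/f(p_i)\}.$$
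Given $\mathbf p$, the $B_l$ are independent, centred and bounded by $k$. Let $\omega^2=\sum_lE(B_l^2\mid\mathbf p)$.

For a full block, $E(B_l\mid h)=kX$, so $EB_l^2\ge k^2\tau^2$. The terms of $\omega^2$ are independent and lie in $[0,k^2]$. Hence
$$E\omega^2\ge\lfloor m/k\rfloor k^2\tau^2,\qquad \operatorname{Var}\omega^2\le\lceil m/k\rceil k^4=o(m^2k^2).$$
For any fixed $0<t<\tau$, the event $\omega\ge t\sqrt{mk}$ thus has probability tending to one.

On this event the Berry–Esseen theorem applies conditionally, with error $O(k/\omega)=o(1)$. It gives
$$Q_k(N>S\mid\mathbf p,N)=\bar\Phi\big((\bar S-N)/\omega\big)+o(1)\ge\bar\Phi(D/t)-o(1).$$
Since $\bar\Phi$ is convex on $[0,\infty)$,
$$\alpha+o(1)\ge E\bar\Phi(D/t)\ge\bar\Phi(ED/t).\tag{11}$$
So $\liminf ED\ge z_\alpha t$. Let $t\uparrow\tau$ and use (10). The last assertion follows by taking the fixed value of $k$ arbitrarily large. ∎

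**Remark 2.** The loss is not caused by a rare event. Under $P$, $S-\bar S=O_P(\sqrt m)$. If $k\to\infty$, the first inequality in (11) therefore gives $\limsup P(S-N\le c\sqrt{mk})\le\alpha/\bar\Phi(c/\tau)$ for every $c\ge0$.

**Proof of Proposition 3.** Take any sequence of laws $Q\in\mathcal M_k$. We pass to subsequences freely. Define
$$\pi=\frac1m\sum_iQ(H_i=0),\qquad \bar\pi=E\hat\pi_0,\qquad b=\bar\pi-\pi,\qquad \bar f=E\hat f,$$
and let $T=\hat S-S=V-m\gamma\hat\pi_0$. By (U), $b\ge0$, $\bar f\ge\pi$ and $ET=-m\gamma b$. The event $N^*>S$ implies $T>z_\alpha\hat\rho\sqrt{mk}$.

Let $J$ be a random window, equal to $j$ with probability $w_j/m$ and independent of the data. The windows form a $q$-dependent sequence with $q=\lceil k/w\rceil$. Let $y_j$ be any bounded function of the pairs in window $j$. Grouping the windows by their residue modulo $q+1$ and using the Cauchy–Schwarz inequality gives
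$$\operatorname{Var}\langle y_j\rangle\le(q+1)\sum_j\frac{w_j^2}{m^2}\operatorname{Var}y_j\le\frac{k'}m\operatorname{Var}y_J,\qquad k'=(q+1)(w+1).\tag{12}$$
By (5), $w\to\infty$ and $w/k\to0$. Hence $k'\sim k$.

Since $0\le\hat\pi_j\le1/\theta$, (12) shows that $\hat\pi_0$ and $T/m$ have variance $O(1/r)$. If $b>r^{-1/4}$, Chebyshev's inequality gives $Q(T>0)\to0$. We may therefore assume that $b\le r^{-1/4}$.

*Step 1: the nulls in one window.* Let $\hat h_j$ be the part of $\hat f_j$ contributed by the true nulls. Then $0\le\hat h_j\le\hat f_j$ and $E\hat h_J\equiv\pi$. Put
$$X=\int_0^\gamma(\hat h_J-\pi),\qquad M=\int_0^1\hat h_J,\qquad d=E\|\hat f_J-\bar f\|_1,\qquad v^2=E(\hat\pi_J-\bar\pi)^2 .$$
Let $\bar A_1,\bar A_2,\bar A$ be the functions of Section 2.2 with $(\pi,\bar f-\pi)$ in place of $(\pi_0,e)$.

For $0\le\phi\le1$ with $E\phi=u$,
$$E\{(\hat h_J(x)-\pi)\phi\}\le\min\{u(\bar f(x)-\pi),(1-u)\pi\}+E|\hat f_J(x)-\bar f(x)|.$$
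Integration over $[0,\gamma]$ gives $E(X\phi)\le\bar A_1(u)+d$. The same inequality for $1-\phi$ gives
$$E(X\phi)=E\{(M-\pi)\phi\}+\int_\gamma^1E\{(\hat h_J-\pi)(1-\phi)\}\le E(M-\pi)_++\bar A_2(u)+d.$$
The variable $M$ is the proportion of true nulls in window $J$. By (U), $M\le E(\hat\pi_J\mid H,J)$, so $E(M-\pi)_+\le E(\hat\pi_J-\pi)_+\le v+b$. Consequently
$$L_X\le\bar A+d+v+b.\tag{13}$$

*Step 2: estimation.* We have $\hat\pi_0-\bar\pi=O_Q(r^{-1/2})$, and so $\check\pi-\pi=O_Q(r^{-1/4})$. Apply (12) to the frequency of each cell and sum the standard deviations over the $2K$ cells. This gives
$$E\|\hat f-\bar f\|_1\le(2Kk'/m)^{1/2}=O(r^{-3/8}).$$
Hence
$$\|\hat A-\bar A\|_\infty\le\|\hat f-\bar f\|_1+2|\check\pi-\pi|=O_Q(r^{-1/4}).$$
Replacing $\hat f$ by $\bar f$ changes $\hat d$ by at most $\|\hat f-\bar f\|_1$. Another use of (12) then gives $\hat d-d=O_Q(r^{-1/4})$.

Let $\tilde v^2=\langle(\hat\pi_j-\bar\pi)^2\rangle$. Then $0\le\tilde v-\hat v\le|\hat\pi_0-\bar\pi|$ and $E\tilde v^2=v^2$. By (12), $\operatorname{Var}\tilde v^2\le k'v^2/(m\theta^2)$. If $v>0$ we have $|\tilde v-v|\le|\tilde v^2-v^2|/v$, and if $v=0$ then $\tilde v=0$. In both cases $\hat v-v=O_Q(r^{-1/2})$.

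The variable $X$ takes values in an interval of length one. Lemma 1 with $B=\hat A$, together with (13), gives
$$EX^2\le\hat\tau^2+2\hat d+2\hat v+O_Q(r^{-1/4}).$$
Since $r^{-1/8}=o(r^{-1/10})$, the nonrandom quantity
$$\rho=(EX^2)^{1/2}+v+\tfrac12r^{-1/10}$$
satisfies $Q(\hat\rho\ge\rho)\to1$.

*Step 3: normal approximation.* As $ET\le0$, it remains to show that
$$\limsup Q\big(T-ET>z_\alpha\rho\sqrt{mk}\big)\le\alpha.$$
Write $T=\sum_jw_jt_j$ with $t_j=\int_0^\gamma\hat h_j-\gamma\hat\pi_j$. Then $\operatorname{Var}t_J\le\rho^2$, and (12) gives $\sigma^2:=\operatorname{Var}T\le mk'\rho^2$. We may assume that $\sigma/(\rho\sqrt{mk})\to c\in[0,1]$. If $c=0$, Chebyshev's inequality suffices.

For $c>0$ we use Chen and Shao (2004, Theorem 2.6). It states that if $Z_j$ are centred and $q$-dependent, and their sum has variance one, then the cdf of the sum differs from $\Phi$ by at most $75(10q+1)^2\sum_jE|Z_j|^3$.

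Take $Z_j=w_j(t_j-Et_j)/\sigma$. Since $|t_j-Et_j|\le2/\theta$, the error is at most
$$75(10q+1)^2\,\frac{2(w+1)^2m\rho^2}{\theta\sigma^3}=O\left(\frac{\sqrt{k/m}}{\theta\rho}\right)=O(r^{-2/5}).$$
The probability thus tends to $\bar\Phi(z_\alpha/c)\le\alpha$. This proves NSE control.

*Step 4: the shortfall.* Let $Q=P$. By (6), $b=o(\sqrt{k/m})$, so Step 2 applies. Independence and $w\theta\ge r^{1/2}$ give
$$d\le(2K/w)^{1/2}\to0,\qquad v^2\le\frac{\bar\pi}{w\theta}\to0,\qquad \operatorname{Var}T\le m\Big(1+\frac{\bar\pi}\theta\Big)=o(mk).$$
In particular $E|T|=o(\sqrt{mk})$.

The cell averages $\bar f$ converge to $f$ in $L^1$, so $\|\hat A-A\|_\infty\to0$ in probability. Both functions have slopes in $[-1,1]$, and Lemma 1 applied in both directions gives $\hat\tau\to\tau$ in probability. Since $\hat\tau\le1$, $\hat d\le2$ and $E\hat v^2\le v^2$, it follows that $E\hat\rho\to\tau$. Therefore
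$$E_P(S-N^*)_+\le E|T|+z_\alpha\sqrt{mk}\,E\hat\rho+1=(z_\alpha\tau+o(1))\sqrt{mk}.$$
Proposition 2 gives the reverse inequality. ∎

**Proof of Proposition 4.** Put $\psi(x)=I(x\le\gamma)-\gamma I(x>\lambda)/\theta$. By (U), $E_Q\psi(p_i)\le Q(p_i\le\gamma,H_i=1)$. Let $n=\lfloor m/(2k)\rfloor$ and sum $\psi(p_i)$ over each of the first $2n$ blocks of size $k$. The $n$ odd-numbered sums are independent, and so are the $n$ even-numbered ones.

We use Maurer and Pontil (2009, Theorem 11), after rescaling and reflection. Let $G_1,\dots,G_n$ be independent variables in a common interval of length $c$, with sample variance $s^2$. Then, with probability at least $1-\delta$,
$$\sum_lEG_l\ge\sum_lG_l-s\sqrt{2n\log(2/\delta)}-\frac{7cn\log(2/\delta)}{3(n-1)}.$$
Apply this to each of the two groups with $\delta=\alpha/2$ and $c=k(1+\gamma/\theta)$. Let $\tilde N$ be the sum of the two right sides. Then $Q(\tilde N>E_QS)\le\alpha$.

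Under $P$, with $b$ and $\bar\pi$ as in the previous proof, $Es^2=k\operatorname{Var}\psi(p_1)\le k(1+\bar\pi/\theta)$. Fewer than $2k$ tests are left out, and each remaining test contributes a bias of $\gamma b$. For bounded $b$ we obtain
$$E_P|E_PS-\tilde N|=O\big(\sqrt{m/\theta}+k/\theta+mb\big).$$
Both assertions follow. ∎

**Proof of Proposition 5.** Call a pair $(h_0,h_1)$ *feasible for $g$* if, almost everywhere,
$$0\le h_0,h_1\le g,\qquad \alpha h_1+(1-\alpha)h_0=\int_0^1h_1 .$$
We first show that $\nu(g)$ is the maximum of $\int_0^\gamma h_1$ over feasible pairs.

The constant $\pi=\int h_1$ cannot exceed $\operatorname{ess\,inf}g$. Given such a $\pi$, the remaining constraints are
$$\underline h:=\frac{(\pi-(1-\alpha)g)_+}{\alpha}\le h_1\le\min\Big(g,\frac\pi\alpha\Big)=:\overline h,$$
and $\underline h\le\pi\le\overline h$. Subject to $\int(h_1-\pi)=0$, the maximum of $\int_0^\gamma(h_1-\pi)$ is the smaller of $\int_0^\gamma(\overline h-\pi)$ and $\int_\gamma^1(\pi-\underline h)$. This gives (8). In particular $\nu$ is nondecreasing in $g$.

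*The bound $s\le s^*$.* Let $(h_0,h_1)$ be feasible for $f$, let $\pi=\int h_1$, and fix $u\in(\alpha,1)$. Put $h_u=\{\alpha h_1+(u-\alpha)h_0\}/u$. Let $h$ equal $h_u$ with probability $u$ and $h_0$ otherwise. Then $h$ satisfies (4) with $\pi$ in place of $\pi_0$.

Apply the construction of Section 2.2 with a single block. As in the proof of Proposition 1(a), this gives a law $Q\in\mathcal I$ under which the p-values are distributed as under $P$. Given $h=h_u$, we have $S/m\to\int_0^\gamma(f-h_u)$ in probability. If $s$ exceeded this limit, then $\liminf Q(N>S)\ge u>\alpha$. So $s\le\int_0^\gamma(f-h_u)$. Let $u\downarrow\alpha$ and take a maximizing pair.

*Attainment.* Let $\hat f$ be the histogram with $K=\lceil m^{1/8}\rceil$ equal cells on each side of $\gamma$. Put $\epsilon=m^{-1/4}$ and
$$N=\big[R-m\,\nu(\hat f+2\epsilon)\big].$$
For $Q\in\mathcal I$ let $\bar f=E\hat f$ and $\Delta=\|\hat f-\bar f\|_\infty$. Summing the variances over the cells gives $E\Delta=O(K/\sqrt m)=o(\epsilon)$, uniformly in $Q$. Thus both $\Delta\le\epsilon$ and $E(\Delta\mid H)\le\alpha\epsilon$ hold with probability tending to one, uniformly in $Q$.

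When $\Delta\le\epsilon$, the event $N>S$ implies
$$\mathcal E=\{V>m\,\nu(\bar f+\epsilon)\}.$$
It is therefore enough to show that $Q(\mathcal E\mid H)\le\alpha$ for every configuration with $E(\Delta\mid H)\le\alpha\epsilon$.

Suppose instead that $u=Q(\mathcal E\mid H)>\alpha$. Let $\hat h$ be the part of $\hat f$ contributed by the true nulls, and put
$$\phi=\frac\alpha uI(\mathcal E),\qquad h_1=\frac{E(\hat h\phi\mid H)}\alpha,\qquad h_0=\frac{E\{\hat h(1-\phi)\mid H\}}{1-\alpha}.$$
Since $\hat h\le\bar f+\Delta$ and $\alpha<1/2$, both functions lie between $0$ and $\bar f+\epsilon$. By (U), $\alpha h_1+(1-\alpha)h_0$ is constant and equal to the proportion of true nulls, which is also $\int h_1$. The pair is thus feasible for $\bar f+\epsilon$. But
$$\int_0^\gamma h_1=E(V/m\mid\mathcal E,H)>\nu(\bar f+\epsilon),$$
a contradiction. So $N$ controls the NSE on $\mathcal I$.

Under $P$, $\hat f+2\epsilon\to f$ in $L^1$, in probability. This implies that the infimum of $\hat f+2\epsilon$ is at most $\operatorname{ess\,inf}f+o_P(1)$. When $\Delta\le\epsilon$, that infimum is also at least $\operatorname{ess\,inf}f$. The expression maximized in (8) is Lipschitz in $(\pi,g)\in\mathbb R\times L^1$. Hence $\nu(\hat f+2\epsilon)\to\nu(f)$ and $N/m\to s^*$ in probability. ∎
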